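# Approximating the memory–makespan trade-off of weighted task trees within any constants is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the parallel execution of a tree of tasks that exchange files through a shared memory. Marchal, Sinnen and Vivien showed that meeting a given makespan and a given peak memory is NP-complete, and raised the problem of scheduling under a memory cap. We prove that, when files may have different sizes, this problem has no constant-factor approximation unless P = NP, even if the algorithm may exceed the cap by any constant factor. Precisely, for all constants $\alpha,\beta\ge1$ there is a constant $p$ for which it is NP-hard to distinguish trees that can be processed on $p$ processors in time $C$ with memory $M$ from trees that cannot be processed in time $\alpha C$ with memory $\beta M$ on any number of processors. The trees are binary, the tasks take unit time, and no file size exceeds the number of tasks. The construction also shows, with no complexity assumption, that the critical path, the total work, the memory–time area and the optimal sequential memory do not determine the trade-off within constant factors. Trees whose files all have the same size are not covered.

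## 1 Introduction

In a task tree, each task reads one file from each of its children and writes one file for its parent. A file stays in memory until it has been read. Such trees describe multifrontal sparse matrix factorizations and the evaluation of expressions with large operands. Running more tasks at once shortens the execution but keeps more files in memory, so a scheduler must trade the makespan against the peak memory.

Each objective alone is easy. A traversal of minimum peak memory can be computed in polynomial time [17], and so can a schedule of minimum makespan when tasks take unit time [14]. Marchal, Sinnen and Vivien [18] considered the two together. They proved that the decision problem is NP-complete, and that some trees have no schedule within constant factors of both optima. They closed by proposing to study algorithms that are given a memory cap.

Their second theorem compares a schedule with two separate optima, which no single schedule need attain. It does not say whether the schedules that do exist can be approximated. This leaves the question that matters on a machine with a given memory. *If a tree can be processed in time $C$ with memory $M$, can we find a schedule that takes time $O(C)$ and memory $O(M)$?*

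We answer this question in the negative, for trees with files of different sizes. Our contributions are the following.

- For all constants $\alpha$ and $\beta$, it is NP-hard to come within a factor $\alpha$ of an achievable makespan and a factor $\beta$ of the corresponding memory. This holds for binary trees of unit-time tasks, on a number of processors that depends only on $\alpha$ and $\beta$ (Theorem 1).
- Unless P = NP, makespan minimization under a memory cap therefore has no constant-factor approximation, whatever constant factor of extra memory is granted (Corollary 1).
- Unconditionally, the four classical lower bounds can be off by arbitrary constant factors in both objectives at once (Theorem 2).
- The hardness extends to unit-size files if the tree is replaced by a general task graph and the number of processors is part of the input (Corollary 2).

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states and proves the main theorem, and Section 5 derives its consequences.

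## 2 Background and Related Work

### 2.1 Task trees and memory

The closest work is [18] and its extended version by Eyraud-Dubois, Marchal, Sinnen and Vivien [9]. The latter states the memory–time area bound, refines the comparison with the two separate optima for a fixed number of processors, and gives heuristics that respect a memory cap. Heuristics for general graphs are still being developed; see [16] and its references.

Without memory constraints, list scheduling comes within a factor 2 of the bounds given by the work and the critical path [11]. The space-efficient schedulers of [4, 5] also come within a constant factor of these bounds, but their memory guarantees grow with the number of processors. We know of no earlier result that excludes a constant-factor approximation of the achievable trade-offs on trees.

### 2.2 Hardness of scheduling with resources

On general graphs, the memory alone is hard to approximate within any constant under the Small Set Expansion hypothesis [20]. This gives nothing on trees, where the memory alone is easy.

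Das and Sun [7] exclude constant-factor approximations of the makespan with one renewable resource and general precedence constraints, and relate that problem to common supersequences. Their gadget uses jobs that take the whole resource, and its conflicts disappear when the budget is doubled. Here the conflicts must survive any constant increase of the memory. As in [7], we use chains of widely different frequencies that cannot be overlapped efficiently. This idea comes from the job shop lower bounds of Feige and Scheideler [10] and of Mastrolilli and Svensson [19].

### 2.3 Supersequences and codes

Jiang and Li [15] proved, by a product construction, that the shortest common supersequence has no constant-factor approximation unless P = NP. We need instances whose total size is linear in the optimum. We obtain them by thinning their product with expanders, in the spirit of derandomized graph products [2]. We also use the standard greedy construction of codes without long common subsequences (see [12]). Related encodings serve to reduce alphabets in [3].

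## 3 Model and objectives

### 3.1 Application model

We use the model of [18], restricted to unit-time tasks without execution files. The restriction only strengthens our results. The application is an in-tree, and each task $x$ produces a file of integer size $f_x\ge1$.

A schedule assigns to each task a step $t(x)\in\{1,2,\dots\}$, later than the steps of its children. The file of $x$ is in memory from step $t(x)$ to step $t(\mathit{parent}(x))$, both included. The file of the root is in memory during the root's step.

The lifetimes of consecutive files on a path overlap, which gives the following fact.

**Fact 1.** *Let $x$ be a strict descendant of $y$. At every step of $[t(x),t(y)]$, the memory holds the file of some task other than $y$ on the path from $x$ to $y$.*

### 3.2 Platform model and objectives

On $p$ processors, at most $p$ tasks share a step. The **makespan** is the step of the root. The **peak memory** is the largest total size of the files in memory at one step.

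A schedule with makespan at most $C$ and peak memory at most $M$ is called a *$(C,M)$-schedule*.

## 4 Complexity results

**Theorem 1.** *For all $\alpha,\beta\ge1$ there is an integer $p$ such that the following problem is NP-hard. The input consists of integers $C$ and $M$ and a binary in-tree of unit-time tasks, whose file sizes are at most the number of tasks. One must distinguish between two cases:*

- *the tree has a $(C,M)$-schedule on $p$ processors;*
- *the tree has no $(\alpha C,\beta M)$-schedule on any number of processors.*

The tree is a nest of modules. Each module encodes a supersequence instance by chains of tasks, called blocks, to which smaller modules, called legs, are attached. If the instance has a short supersequence, blocks can advance in batches while their legs are processed one at a time. The work of all levels then overlaps, and only one module per level is in progress.

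Otherwise, some part of the blocks takes much longer than the legs attached to it. The schedule can pay for this delay, which then accumulates over the levels. It can also hide the delay behind another leg, but then two stacks of unfinished modules coexist in memory. To make this second option expensive, we arrange the levels like the marks of a ruler, in $R$ orders. Each order accounts for a fraction $1/R$ of the memory, whereas a conflict at order $s$ duplicates files of all $s$ lower orders.

### 4.1 Two lemmas on words

A list of words is *$(L,m)$-batchable* if its letter occurrences can be partitioned into a sequence of at most $L$ batches such that:

- each batch consists of at most $m$ occurrences of one letter;
- the successive occurrences in each word lie in strictly increasing batches.

We write $\mathrm{scs}(\mathcal W)$ for the length of a shortest common supersequence of a list $\mathcal W$.

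**Lemma 1.** *For every $G\ge1$ there is an integer $m$ such that the following problem is NP-hard. Given $L$ in unary and a list $\mathcal W$ of nonempty words of total length at most $mL$, distinguish the case where $\mathcal W$ is $(L,m)$-batchable from the case where $\mathrm{scs}(\mathcal W)\ge GL$.*

*Proof.* We use two known results.

First, for some $\kappa>0$ it is NP-hard, given a cubic graph on $n$ vertices and an integer $k$, to distinguish $\mathrm{vc}\le k$ from $\mathrm{vc}\ge(1+3\kappa)k$, where $\mathrm{vc}$ is the size of a minimum vertex cover [1, 6]. We may assume $n/2\le k\le n$. The second case then gives $n+\mathrm{vc}\ge(1+\kappa)(n+k)$.

Second, for every $\eta>0$ there is a $d$ such that, for every $N$, one can build in polynomial time a $d$-regular directed multigraph on $N$ vertices with an arc from any set of at least $\eta N$ vertices to any such set. Indeed, take a constant power of an explicit expander with loops [8, Lemma 2.1] and apply the expander mixing lemma [13].

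**The words.** Fix $\gamma\in(1/2,1)$ with $\gamma(1+\kappa)>1$. We build lists $\mathcal W_j$ of $c_jn^j$ words of length $2^j$, with $c_j$ independent of the graph, such that $\sigma_j=\mathrm{scs}(\mathcal W_j)$ satisfies
$$\gamma^j(n+\mathrm{vc})^j\le\sigma_j\le(n+\mathrm{vc})^j.$$

The list $\mathcal W_0$ is a single one-letter word. Given $\mathcal W_j$, put the multigraph above on its words, with $\eta=(1-\gamma)/(4^jc_j)$. For a vertex $u$ and a word $y$, let $y^u$ be $y$ with every letter tagged by $u$. The list $\mathcal W_{j+1}$ contains $y^u\,y'^v$ for every ordered pair $(u,v)$ of adjacent vertices and every arc $(y,y')$. Thus $c_{j+1}=3dc_j$.

**Upper bound.** List the vertices of a minimum cover, then the other vertices, then the cover again. This string has length $n+\mathrm{vc}$ and contains $uv$ as a subsequence for all adjacent $u,v$. Replace each vertex by a shortest supersequence of $\mathcal W_j$ tagged by that vertex. This gives $\sigma_{j+1}\le(n+\mathrm{vc})\sigma_j$.

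**Lower bound.** A string of length at most $\gamma\sigma_j$ misses at least $(1-\gamma)\sigma_j/2^j$ words of $\mathcal W_j$, since appending the missed words gives a supersequence. As $\sigma_j\ge(n/2)^j$, this is at least a fraction $\eta$ of the words.

Let $z$ be a supersequence of $\mathcal W_{j+1}$, and let $z_u$ consist of its letters tagged by $u$. Then $|z_u|\ge\sigma_j$. Call $u$ *short* if $|z_u|\le2\gamma\sigma_j$, and let $\mu_u$ be the position in $z$ of a middle letter of $z_u$.

Suppose that $u$ and $v$ are adjacent and short, with $\mu_u>\mu_v$. There is an arc $(y,y')$ such that $y^u$ is not a subsequence of the part of $z$ before $\mu_u$, and $y'^v$ is not a subsequence of the part after $\mu_v$. Then $z$ misses $y^uy'^v$, a contradiction. So the vertices that are not short form a cover, and $|z|\ge\gamma\sigma_j(n+\mathrm{vc})$.

**The gap.** Choose $j$ with $(\gamma(1+\kappa))^j\ge2G$. Let $\mathcal W=\mathcal W_j$, $m=2^jc_j$ and $L=2(n+k)^j$. The total length is at most $mL/2$.

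If $\mathrm{vc}\le k$, a shortest supersequence gives at most $L/2$ batches of unrestricted size. Splitting them into batches of size at most $m$ adds at most $L/2$ batches. In the other case, $\sigma_j\ge GL$. ∎

**Lemma 2.** *Let $P,q\ge1$ be integers, $r=24^{4P}$ and $\ell=rq$. In time $r^{O(\ell)}$ one can construct $2^\ell$ codewords in $\{1,\dots,r\}^\ell$ such that each contains every symbol exactly $q$ times, and no two have a common subsequence longer than $\ell/(4P)$.*

*Proof.* At least $(r!)^q\ge(r/3)^\ell$ strings contain every symbol $q$ times. Let $k=\lceil\ell/(4P)\rceil$. At most $\binom{\ell}{k}^2r^{\ell-k}\le(r/6)^\ell$ strings share a subsequence of length $k$ with a given string. A greedy choice therefore yields $2^\ell$ codewords. ∎

### 4.2 The tree

**Constants.** We may assume that $\alpha$ and $\beta$ are integers. Let
$$a=720\alpha\beta+24,\qquad b=240\beta,\qquad G=128ab,$$
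and take $m$ from Lemma 1. Then let
$$P=2bm^2,\quad r=24^{4P},\quad J=2^r,\quad R=360\beta mJ^2,\quad K=J^R,\quad p=mK.$$
Put $E_s=(3rK)^s$ for $0\le s\le R$. Put $\pi_i=2^{-i}$ for $1\le i<r$, and $\pi_r=2^{1-r}$. Thus
$$\sum_i\pi_i=1,\qquad \sum_{j\ge i}\pi_j\le2\pi_i,\qquad J\pi_i\in\{1,2,\dots\}.$$

**Polynomial parameters.** Let $\mathcal W$ have $N$ words, of total length at most $mL$. Define
$$S=N+2r+m,\qquad M=5mSRK,\qquad Z=\beta M,\qquad H=3mJKZ,$$
$$q=\lceil\log_2(HmL)\rceil,\quad \ell=rq,\quad X=mqHJLZ,\quad \tau_0=X^{E_R},\quad C=2\tau_0.$$
By Lemma 2, we can give a distinct codeword to each pair made of an index in $\{1,\dots,H\}$ and a letter of $\mathcal W$. The symbols $1,\dots,r$ of the codewords are called *classes*.

**Modules.** We define a tree $T(k,\tau)$ of *level* $k$ and *mass* $\tau$. The instance is $T=T(1,\tau_0)$.

The tree $T(K,\tau)$ is a chain of $\tau$ tasks with files of size 1, called a *terminal*. For $k<K$, the tree $T(k,\tau)$ is called a *module*. Its *order* is the largest $s$ such that $J^s$ divides $k$. For this module, let
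$$\omega=mSJ^s,\qquad \lambda_i=\tau X^{-iE_s},\qquad d_i=\frac{\pi_i\tau}{HLq}.$$
It is assembled from the following parts (Figure 1).

1. A *leg* of class $i$ is a tree $T(k+1,\lambda_i)$.
2. A *unit* of class $i$ is a chain of $m\lambda_i$ tasks. Its last task has the root of a leg of class $i$ as a second child.
3. A *segment* of class $i$ is a chain of $d_i$ tasks, obtained by concatenating $d_i/(m\lambda_i)$ units of class $i$.
4. The *block* of a codeword is the concatenation of $\ell$ segments whose classes spell the codeword. Its files have size $\omega/m$, except the last one, which has size 1.
5. The module has $H$ *copies* of $\mathcal W$. For each word, copy $h$ has a *word chain*: the concatenation of one block per letter of the word, using the codeword of $h$ and that letter.
6. Each copy has exactly $n_i=Lqd_i/\lambda_i$ legs of class $i$. Its blocks, which number at most $mL$, carry at most that many. The others are attached to a *filler chain* of class $i$, made of one initial task followed by one task per leg. Filler chains have files of size 1. A copy consists of its $N+r$ chains and their legs.
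7. The *spine* is a chain of $1+H(N+r)$ tasks. The first is a leaf. Each later one has the last task of one word chain or filler chain as a second child, copy after copy. The last task of the spine is the root of the module and has a file of size 1. The other spine files have size $\omega$.

```
spine        o ----> o ----> o ----> ... ----> o  (root)
                     ^       ^                 ^
                  one word chain or filler chain each

word chain   [block] -> [block] -> ...        one per letter
block        [segment] -> [segment] -> ...    one per codeword symbol
segment      [unit] -> [unit] -> ... -> [unit]
                  ^         ^                ^
                 leg       leg              leg
```

*Figure 1: A module. Each leg is a tree of the next level.*

By the choice of $X$, the numbers $d_i/(m\lambda_i)$ are positive integers. From level 1 to level $K$, masses are divided by at most $X^{KrE_{R-1}}=X^{E_R/3}$. So every mass is a power of $X$, and is at least $X$.

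The tree is binary, has polynomial size and can be built in polynomial time. Its file sizes are at most $M\le\tau_0$, and it has at least $\tau_0$ tasks.

**Masses.** In a module of mass $\tau$, each leg has mass at most $\tau/X$. The total mass of the legs is:

- $\pi_i\tau$ for those of class $i$, hence $\tau$ for all of them;
- $\tau/H$ for those of one copy;
- $\tau/(mHL)$ for those of one block.

Consequently, inside a module $v$, the trees of any one level have total mass $\tau(v)$.

Finally, among the levels $1,\dots,J^s-1$, exactly $(J-1)J^{s-1-j}$ have order $j$, for each $j<s$. The spine sizes of these levels therefore sum to
$$mS\,s\,(J-1)J^{s-1}.\tag{1}$$

### 4.3 A schedule for batchable words

**Lemma 3.** *If $\mathcal W$ is $(L,m)$-batchable, then $T$ has a $(C,M)$-schedule on $p$ processors. Whether or not $\mathcal W$ is batchable, $T$ has a one-processor schedule of peak memory at most $M$.*

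*Proof.* **The schedule.** A terminal is executed without interruption. For a module, we execute the first spine task and then process the copies in turn.

In a copy, we first execute the initial tasks of the filler chains, one by one. We then take the batches in order. The $j\le m$ blocks of a batch have the same codeword, so we can process them together in *rounds*, each of which executes one unit of every block.

In a round of class $i$, we recursively process $m$ legs of class $i$, one after the other. They are the legs of the $j$ current units and the next $m-j$ legs of the filler chain. Each filler leg is followed by the filler task that reads it. These legs take at least $m\lambda_i$ steps, because their terminals are executed one at a time. Meanwhile, $j$ processors execute the $j$ units, except for their last tasks. One more step executes these last tasks.

A copy has at most $Lqd_i/(m\lambda_i)=n_i/m$ rounds of class $i$, so there are enough filler legs. After the last batch, we process the unused filler legs one by one, each followed by its filler task. We then execute the $N+r$ spine tasks of the copy.

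**Processors.** At any step, at most one tree per level is in progress, and it executes at most $m$ tasks outside its legs. So $mK$ processors suffice.

**Makespan.** Consider a module with $\Lambda$ legs. The number of its steps in which none of its legs is in progress is at most $1+H(N+2r)+\Lambda$. This is at most $2\Lambda$, because $\Lambda\ge X/2$. There are at most $K\tau_0/X$ legs in the whole tree, and the terminals take $\tau_0$ steps. The makespan is thus at most $\tau_0+2K\tau_0/X\le C$.

**Memory.** A module in progress holds at most two spine files and $2m$ block files of size $\omega/m$. It also holds at most $N+2r+m=S$ files of size 1: one per word chain, two per filler chain and $m$ outputs of legs. The total is at most $5\omega$. A terminal holds at most two files of size 1. By (1) with $s=R$, the peak memory is at most
$$5mSR(J-1)J^{R-1}+2\le M.$$

For the second claim, process the blocks one at a time, execute each unit after its leg, and leave all filler legs to the end of the copy. The same count of the memory applies. ∎

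### 4.4 Lower bound for words without a short supersequence

**Lemma 4.** *If $\mathrm{scs}(\mathcal W)\ge GL$, then $T$ has no $(\alpha C,\beta M)$-schedule on any number of processors.*

*Proof.* Assume that a schedule has makespan at most $2\alpha\tau_0$ and peak memory at most $Z$. In particular, at most $Z$ files are in memory at any step.

For a module $v$, let $I(v)$ be the interval of steps from the first to the last task of its spine. For a block $B$ of $v$, let $I(B)$ be the interval from its first to its last task. By Fact 1, a spine file of size $\omega(v)$ is in memory throughout $I(v)$, and a file of $B$ of size $\omega(v)/m$ is in memory throughout $I(B)$. For a terminal $x$, let $\theta(x)$ be the step of its last task.

A copy of $v$ is *early* if one of its tasks is executed before $I(v)$ begins. By Fact 1, each early copy has a file in memory at the first step of $I(v)$. So $v$ has at most $Z$ early copies. Its other copies are executed entirely within $I(v)$.

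**Step 1: choosing a band of levels.** A *band* is a pair $(s,u)$, where $R/2\le s<R$ and $u$ is a module whose level $k$ satisfies $k\equiv1\pmod{J^{s+1}}$. For $1\le j\le J-1$:

- the *groups of tier $j$* are the modules of level $k+(j-1)J^s$ contained in $u$;
- the *members* of such a group are the modules of level $k-1+jJ^s$ contained in it.

All members have order $s$, and hence the same spine size $\omega=mSJ^s$. The levels from a group down to just above its members have orders less than $s$. If $g$ is a group of tier $j<J-1$, the legs of its members are groups of tier $j+1$. We call them the *children* of $g$. Groups of tier $J-1$ have no children.

For a terminal $x$ in a group $g$, let
$$\mathrm{load}_g(x)=\#\{\text{members }v\text{ of }g:\theta(x)\in I(v)\}+\frac1m\,\#\{\text{blocks }B\text{ of members of }g:\theta(x)\in I(B)\}.$$
For a module $Q$, let $Q^{(s)}$ be the smallest module that contains $Q$, possibly $Q$ itself, and whose level is $1$ modulo $J^s$. We give the band three costs:
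$$\Phi_1=\frac{\omega}{2\alpha}\sum_{\text{members }v}|I(v)|,\qquad \Phi_2=\omega\sum_{\text{groups }g}\ \sum_{x\subset g}\tau(x)\,\mathrm{load}_g(x),$$
$$\Phi_3=\sum_{x\subset u}\tau(x)\sum_{\substack{Q:\ Q^{(s+1)}=u,\ x\not\subset Q^{(s)}\\ \theta(x)\in I(Q)}}\omega(Q).$$
Here $x$ ranges over terminals.

Each cost, summed over all bands, is at most $Z\tau_0$. Indeed, a module is a member in at most one band. So the sum of the $\Phi_1$ is at most the total memory usage over all steps, divided by $2\alpha$. For the same reason, the coefficient of $\tau(x)$ in the sum of the $\Phi_2$ is at most the memory used at step $\theta(x)$. The same holds for $\Phi_3$, because a pair $(x,Q)$ satisfies $x\subset Q^{(s+1)}$ and $x\not\subset Q^{(s)}$ for at most one $s$.

On the other hand, for each $s$ the module $u$ has $K/J^{s+1}$ possible levels, so
$$\sum_{\text{bands}}J\omega\,\tau(u)=\frac R2\,mSK\tau_0=\frac{Z\tau_0}{10\beta}.$$
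Some band therefore satisfies $\Phi_1+\Phi_2+\Phi_3\le30\beta J\omega\,\tau(u)$. We fix this band for the rest of the proof, and draw three consequences.

First,
$$\sum_{\text{members }v}|I(v)|\le60\alpha\beta J\,\tau(u).\tag{2}$$

Second, call a group $g$ *light* if $\sum_{x\subset g}\tau(x)\,\mathrm{load}_g(x)\le b\,\tau(g)$. Then
$$\text{the groups that are not light have total mass at most }J\tau(u)/8.\tag{3}$$

Third, call a module or a unit in $u$ *proper* if it lies in no early copy of any module $Q\subseteq u$. It is then executed within $I(Q)$ for every module $Q\subseteq u$ that strictly contains it. Call a terminal $x\subset u$ *crossed* if $\theta(x)\in I(v)$ for some proper member $v$ whose group $g$ does not contain $x$.

In that case, every module $Q$ with $v\subsetneq Q\subseteq g$ appears in the inner sum of $\Phi_3$, since $Q^{(s)}=g$, $Q^{(s+1)}=u$ and $I(v)\subseteq I(Q)$. These modules have the same orders as the levels $1,\dots,J^s-1$. By (1), their spine sizes sum to at least $s\omega/2\ge R\omega/4$. Hence
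$$\text{the crossed terminals have total mass at most }\frac{120\beta J}{R}\,\tau(u)=\frac{\tau(u)}{3mJ}.\tag{4}$$

**Step 2: few units of different branches run together.** From now on, "unit" means a unit of a member. A unit *runs* at a step if one of its tasks is executed at that step. Its *span* is the smallest interval that contains the steps of its tasks and of the tasks of its leg.

We *discard* three kinds of units.

1. *Units that are not proper.* The units of one tier that lie in one copy of a module $Q$ have at most $m\tau(Q)/H$ tasks. Each $Q$ has at most $Z$ early copies, and the modules $Q\subseteq u$ have total mass at most $K\tau(u)$. So these units have at most $mJKZ\tau(u)/H=\tau(u)/3$ tasks.

2. *Units whose leg contains only crossed terminals.* In one tier, the legs of the units are disjoint. By (4), these units have at most $\tau(u)/3$ tasks over all tiers.

3. *Units whose span contains an endpoint of $I(Q)$, for some member $Q$ such that the leg of the unit has mass at most $\tau(Q)/X$.* Fix $Q$, an endpoint and a tier. By Fact 1, each such unit or its leg has a file in memory at that endpoint, so there are at most $Z$ of them. The members have total mass at most $J\tau(u)$. So these units have at most $2mJ^2Z\tau(u)/X\le\tau(u)/3$ tasks.

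The discarded units thus have at most $\tau(u)$ tasks in total. The other units are *kept*. They have the following property.

> $(\ast)$ Let $e$ and $e'$ be kept units, and let $Q$ be a member containing $e'$. If the leg of $e$ is disjoint from the group of $Q$ and has mass at most $\tau(Q)/X$, then $e$ and $e'$ never run at the same step.

To see this, suppose that they do. As $e'$ is proper, $Q$ is proper and the common step lies in $I(Q)$. The span of $e$ meets $I(Q)$ and contains neither of its endpoints, so it lies inside $I(Q)$. All terminals in the leg of $e$ are then crossed, and $e$ would have been discarded.

For a group $g$, let $U(g)$ be the set of steps at which some kept unit contained in $g$, of any tier, runs. We apply $(\ast)$ twice.

*(i) If $h$ and $h'$ are disjoint groups, then $U(h)\cap U(h')=\emptyset$.* Take kept units $e\subset h$ and $e'\subset h'$, which are units of members $v$ and $v'$. By symmetry, assume $\tau(v)\le\tau(v')$. Then $(\ast)$ applies with $Q=v'$.

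*(ii) If $h$ is a child of $g$ of class $j<i$, then no kept unit $e$ of class $i$ of a member of $g$ runs at a step of $U(h)$.* Take a kept unit $e'\subset h$, and let $Q$ be the member of $h$ that contains it. The leg of $e$ has the same level as $h$ and a different class, so it is disjoint from $h$. From a group to its members, the mass is divided by at most $X^{KrE_{s-1}}=X^{E_s/3}$. Therefore
$$\tau(Q)\ge\tau(g)\,X^{-(j+2/3)E_s}.$$
The leg of $e$ has mass at most $\tau(g)X^{-iE_s}\le\tau(Q)/X$, so $(\ast)$ applies.

Let $V(g)$ be $|U(g)|$ plus the number of tasks in the discarded units contained in $g$. Let $Y_i(g)$ be the set of steps at which some unit of class $i$ of a member of $g$ runs, whether it is kept or not. By (i) and (ii), for every class $i$,
$$V(g)\ge\sum_{h\text{ child of }g}V(h),\qquad V(g)\ge|Y_i(g)|+\sum_{\substack{h\text{ child of }g\\ \text{of class}<i}}V(h).\tag{5}$$
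Kept units are proper, so $U(g)$ is covered by the intervals of the members of $g$. A unit lies in fewer than $J$ groups. With (2), this gives
$$\sum_{\text{groups }g}V(g)\le(60\alpha\beta+1)\,J\,\tau(u).\tag{6}$$

**Step 3: every light group has a slow class.** We now use the hypothesis on $\mathcal W$ to prove that
$$\text{every light group }g\text{ has a class }i\text{ with }|Y_i(g)|\ge a\,\pi_i\,\tau(g).\tag{7}$$

In a family of intervals, call an interval *$k$-sparse* if it contains a step, its witness, that lies in at most $k$ intervals of the family. Any step $t$ lies in at most $2k$ of the $k$-sparse intervals. Indeed, those that contain $t$ and have a witness at or before $t$ all contain the latest of these witnesses, so there are at most $k$ of them. The other side is symmetric.

*Sparse members.* Call a member $v$ of $g$ sparse if $I(v)$ is $8b$-sparse among the intervals of the members of $g$. The terminals in the copies of $v$ that are not early have total mass at least $\tau(v)/2$. If $v$ is not sparse, they all have load more than $8b$. As $g$ is light, the sparse members have total mass at least $3\tau(g)/4$.

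*Sparse blocks.* Call a block $B$ of a member $v$ sparse if $I(B)$ is $P$-sparse among the intervals of all blocks of members of $g$. By Fact 1, at most $Z$ legs of $B$ have a task executed before $I(B)$ begins. The other legs of $B$ are executed within $I(B)$, and their total mass is at least
$$\frac{\tau(v)}{mHL}-\frac{Z\tau(v)}{X}\ge\frac{\tau(v)}{2mHL}.$$
If $B$ is not sparse, their terminals have load more than $P/m=2bm$. Let $\xi_v$ be the number of blocks of $v$ that are not sparse. As $g$ is light,
$$\sum_{v\text{ member of }g}\xi_v\,\tau(v)\le HL\,\tau(g).\tag{8}$$

*Extracting supersequences.* Fix a sparse member $v$. For each copy of $v$ that is not early and each letter, choose a largest set of sparse blocks of that copy and letter with pairwise disjoint intervals. Let $\mathcal F$ be the union of these sets.

For intervals on a line, the largest number of disjoint intervals equals the smallest number of points that meet them all. In one copy, mark such a smallest set of steps for the sparse blocks of each letter. Also mark one step in the interval of each block that is not sparse. Label every mark with its letter, and sort the marks by step.

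The interval of every block of the copy contains a mark with the letter of the block. The blocks of a word have disjoint, increasing intervals. So the labels form a supersequence of $\mathcal W$, and there are at least $GL$ marks. At least $H/2$ copies are not early, whence
$$|\mathcal F|+\xi_v\ge HGL/2.\tag{9}$$

*Distinct codewords overlap little.* For $B\in\mathcal F$, let $Y_i(B)$ be the set of steps of the tasks in its segments of class $i$. With the values $d_i$ of the module $v$, we have $\sum_i|Y_i(B)|/d_i=\ell$.

Let $B,B'\in\mathcal F$ be distinct blocks whose intervals meet. By the choice of $\mathcal F$, their codewords differ. Form a bipartite graph between their segments, joining two segments when they have the same class $i$ and share a step. Give this edge a weight equal to the number of shared steps divided by $d_i$.

The weights form a fractional matching. As the graph is bipartite, their sum is at most the size of a maximum matching. Both blocks execute their segments in order, so the edges of a matching do not cross, and they spell a common subsequence of the two codewords. By Lemma 2,
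$$\sum_i\frac{|Y_i(B)\cap Y_i(B')|}{d_i}\le\frac{\ell}{4P}.$$

When two intervals meet, one contains the first step of the other. So at most $2P|\mathcal F|$ pairs of blocks in $\mathcal F$ have intervals that meet. Put $Y'_i(v)=\bigcup_{B\in\mathcal F}Y_i(B)$. The size of a union is at least the sum of the sizes minus the sizes of the pairwise intersections. Hence
$$\sum_i\frac{|Y'_i(v)|}{d_i}\ge|\mathcal F|\,\ell-2P|\mathcal F|\cdot\frac{\ell}{4P}=\frac{|\mathcal F|\,\ell}{2}.$$
Substituting $d_i=\pi_i\tau(v)/(HLq)$ and $\ell=rq$, and using (9), we get
$$\sum_i\frac{|Y'_i(v)|}{\pi_i}\ge\frac r2\Big(\frac G2-\frac{\xi_v}{HL}\Big)\tau(v).$$

*Summing over members.* We have $Y'_i(v)\subseteq Y_i(g)\cap I(v)$, and a step lies in $I(v)$ for at most $16b$ sparse members $v$. By (8),
$$\sum_{i=1}^r\frac{|Y_i(g)|}{\pi_i}\ge\frac1{16b}\cdot\frac r2\Big(\frac{3G}8-1\Big)\tau(g)\ge\frac{rG}{128b}\,\tau(g)=ra\,\tau(g).$$
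One of the $r$ terms is at least $a\tau(g)$, which proves (7).

**Step 4: the delays add up.** Let $F(g)$ be the total mass of the light groups contained in $g$, including $g$ itself if it is light. Note that $F(g)\le J\tau(g)$. We show, by induction from the last tier upwards, that
$$V(g)\ge\frac a{3J}\,F(g).\tag{10}$$

If $g$ is not light, (10) follows from the first inequality of (5). If $g$ is light, take the class $i$ given by (7). The children of $g$ of class at least $i$ have total mass at most $2\pi_i\tau(g)$. Since $J\pi_i\ge1$,
$$\sum_{\substack{h\text{ child of }g\\ \text{of class}<i}}F(h)\ge F(g)-\tau(g)-2J\pi_i\tau(g)\ge F(g)-3J\pi_i\tau(g).$$
The second inequality of (5) then gives
$$V(g)\ge a\pi_i\tau(g)+\frac a{3J}\big(F(g)-3J\pi_i\tau(g)\big)=\frac a{3J}\,F(g).$$
This computation also covers the last tier, where the sums over children are empty.

A light group of tier $j$ is counted in $F(g)$ for exactly $j$ groups $g$, and each tier has total mass $\tau(u)$. By (3),
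$$\sum_gF(g)\ge\Big(\frac{J(J-1)}2-\frac{J^2}8\Big)\tau(u)\ge\frac{J^2}4\,\tau(u).$$
With (10), we obtain
$$\sum_gV(g)\ge\frac a{12}\,J\,\tau(u)=(60\alpha\beta+2)\,J\,\tau(u),$$
which contradicts (6). ∎

*Proof of Theorem 1.* Section 4.2 turns an instance of Lemma 1 into a triple $(T,C,M)$ in polynomial time, and $p$ depends only on $\alpha$ and $\beta$. By Lemmas 3 and 4, the two cases of Lemma 1 lead to the two cases of the theorem. ∎

## 5 Consequences

### 5.1 Scheduling under a memory cap

Let $C^*_p(M)$ be the smallest makespan on $p$ processors among the schedules of peak memory at most $M$.

**Corollary 1.** *Assume $\mathrm P\ne\mathrm{NP}$. For all $\alpha,\beta\ge1$ there is a $p$ for which no polynomial-time algorithm, given a tree with arbitrary file sizes and a feasible cap $M$, always returns an $(\alpha\,C^*_p(M),\beta M)$-schedule. This holds even if the returned schedule may use any number of processors.*

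*Proof.* By Lemma 3, the cap $M$ is feasible for every tree that we construct. The algorithm would return an $(\alpha C,\beta M)$-schedule in the first case of Theorem 1, and cannot do so in the second. ∎

The number of processors has to grow with $\alpha$, since a memory-optimal sequential traversal respects every feasible cap and has makespan at most $p\,C^*_p(M)$.

### 5.2 The classical lower bounds

If a tree of unit-time tasks has a $(C,M)$-schedule on $p$ processors, then four conditions hold [9]:

1. every path has at most $C$ tasks;
2. the tree has at most $pC$ tasks;
3. the area $\sum_x\big(f_x+\sum_{y\text{ child of }x}f_y\big)$ is at most $MC$;
4. some one-processor schedule has peak memory at most $M$.

Without a memory bound, the first two conditions suffice up to a factor 2 [11]. There is no such statement for the four together.

**Theorem 2.** *For all $\alpha,\beta\ge1$ there are integers $p$, $C$, $M$ and a binary tree of unit-time tasks with integer file sizes that satisfy conditions 1–4, although the tree has no $(\alpha C,\beta M)$-schedule on any number of processors.*

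*Proof.* Sections 4.2–4.4 apply to any integer $m$ and any list of nonempty words of total length at most $mL$. Take $m=G$ and $L=1$. Build $T$ from $G$ distinct one-letter words. By Lemma 4, it has no $(\alpha C,\beta M)$-schedule. By Lemma 3, it satisfies condition 4.

Build $T'$ from $G$ equal one-letter words. This list is $(1,G)$-batchable and gives the same parameters. So $T'$ has a $(C,M)$-schedule on $p$ processors, and satisfies conditions 2 and 3. Every codeword contains each class $q$ times, so $T$ and $T'$ have the same number of files of each size. The area is twice the sum of all file sizes, minus the size of the root's file. Hence $T$ also satisfies conditions 2 and 3.

In a module of mass $\tau$, and outside its legs, a path towards the root meets only the spine and at most one block or filler chain. Each of these has at most $\tau/2$ tasks. A terminal of mass $\tau$ has $\tau$ tasks, and masses are at least halved from one level to the next. So a path has at most $2\tau_0=C$ tasks. ∎

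### 5.3 Unit-size files in general graphs

Consider the pebble game without recomputation on a directed acyclic graph. Each node takes one step, after all its predecessors. Its result occupies one unit of memory from that step to the step of its last successor.

**Corollary 2.** *For all $\alpha,\beta\ge1$, the two cases of Theorem 1 are NP-hard to distinguish in this game, on general acyclic graphs and with $p$ part of the input.*

*Proof.* Replace each task $x$ of the tree by $f_x$ nodes, and make each of them a predecessor of all the nodes that replace the parent of $x$. The graph has polynomial size. A $(C,M)$-schedule of the tree on $p$ processors gives a $(C,M)$-schedule of the graph on $p\max_xf_x$ processors.

Conversely, given a schedule of the graph, let $t(x)$ be the latest step of a node that replaces $x$. This is a schedule of the tree with the same makespan. All $f_x$ results are in memory from step $t(x)$ to step $t(\mathit{parent}(x))$, so the peak memory does not increase. ∎

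## 6 Conclusion

For trees of unit-time tasks, the makespan and the peak memory can each be minimized in polynomial time. We have shown that, when file sizes differ, their trade-off cannot be approximated within any pair of constants unless P = NP. We have also shown that the usual lower bounds do not determine it within constant factors. A polynomial-time guarantee for scheduling under a memory cap must therefore degrade with the number of processors or the size of the instance, or rely on further structure in the trees.

The constants in our reduction are very large, and the theorem says little about small numbers of processors. The proof also relies on files being much larger inside blocks than between them. Whether the trade-off has a constant-factor approximation on trees with unit-size files, the Pebble Game model of [18], remains open.
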